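# Computing Decision Uncertainty Scores for Signal-Aware Workload Shifting

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible workloads are often scheduled around forecasts of electricity prices or carbon intensity, and these forecasts increasingly include an interval for each time step. The `UQ-Advice` algorithm of Johnson, Lechowicz and Hajiesmaili condenses the intervals into a *decision uncertainty score* (DUS), the largest distance that the optimal schedule can move as prices range over them. The known guarantee for computing this score is exponential in the horizon $T$, and it needs a quadratic regularizer in the objective.

We determine the complexity of the score. It is NP-hard to compute exactly, but it has a fully polynomial-time approximation scheme for arbitrary switching coefficients, regularizers and rate constraints. Additive error $\varepsilon$ takes $O(T^5\varepsilon^{-3}\log^2T)$ arithmetic operations, regardless of the regularizer or the interval widths. The regularizer alone causes NP-hardness. Without it and without rate constraints, the score can be found exactly in $O(T^2)$ operations. As a consequence, the mixing rule of `UQ-Advice` has a polynomial-time implementation with provable guarantees.

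## 1 Introduction

Batch computing jobs and electric vehicle chargers can cut their cost or emissions by running when a grid signal is low. They must meet a deadline, avoid abrupt changes in consumption, and act before future signal values are known. Lechowicz et al. [10] model this as online conversion with switching costs, and they combine a competitive algorithm with forecast-based advice using a manually chosen trust level.

Uncertainty-quantified (UQ) forecasts can inform that choice. Following work on UQ predictions of a single quantity [14], Johnson, Lechowicz and Hajiesmaili [9] consider one interval per time step. Their algorithm, `UQ-Advice`, sets its trust from the decision uncertainty score, and all three of its guarantees are stated in terms of this score. The score is the value of a non-convex maximization over a box $\mathcal U$. Their Theorem 3.1 approximates it to additive error $\varepsilon$ in
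$$O\Big(\big(\sqrt T\,\mathrm{diam}(\mathcal U)/(2\lambda\varepsilon)\big)^T\Big)$$
iterations, where $\lambda$ is the regularization coefficient. This bound does not cover their experiments, which use $\lambda=0$. A local solver does not fill the gap, since it certifies only a lower bound on the score and the UQ-robustness analysis needs an upper bound.

This raises the question of whether the score can be computed efficiently at all. The closest earlier work concerns solutions that are *possibly* or *necessarily* optimal under interval costs [8]. For spanning trees, possible optimality can be tested at one corner of the box [17]. For continuous problems the general results are negative. Norm maximization over polytopes is NP-hard [1], and so is approximating the Lipschitz constant of a parametric quadratic program to arbitrary accuracy [11]. For linear programs, even deciding whether a given solution stays optimal throughout a cost box is coNP-hard [7]. To our knowledge, the complexity of the score itself has not been studied.

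**Contributions.** We answer three questions.

▶ *What makes the score difficult?* Exact computation is NP-hard with a regularizer alone, and also with switching costs and unequal rate constraints (Theorem 3.2). Checking all corners of the box is insufficient: the corners can give a score near $0$ when the true score is near its maximum of $2$ (Proposition 3.1).

▶ *Can it be approximated in polynomial time?* Our main result is a fully polynomial-time approximation scheme for the whole model (Theorem 4.3). It rests on an identity that removes the deadline constraint without loss, and on a description of all possibly optimal schedules as paths in a graph.

▶ *When can it be computed exactly?* We classify every combination of three restrictions: no regularizer, no switching cost, and equal rate constraints (Theorems 3.2 and 4.4). The experimental setting of [9] takes $O(T^2)$ operations.

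## 2 Problem and Preliminaries

For $z\in\mathbb R^T$ and $I\subseteq[T]$, write $z(I)=\sum_{t\in I}z_t$. Let $e_I$ be the uniform probability vector on $I$. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. Adding a scalar to a vector adds it to every coordinate.

### 2.1 Problem Formulation

In the signal-aware workload shifting problem [9], the feasible schedules are
$$\mathcal X=\{x\in\mathbb R^T:\ 0\le x_t\le d_t,\ x([T])=1\}.$$
We call the rate constraints $d_t$ *caps*. With $x_0=x_{T+1}=0$, the cost at prices $z$ is
$$\mathrm{Cost}_z(x)=\sum_{t=1}^T z_tx_t+\beta\sum_{t=1}^{T+1}|x_t-x_{t-1}|+\lambda\sum_{t=1}^Tx_t^2. \tag{1}$$
Let $\mathrm{OPT}(z)$ be the set of minimizers over $\mathcal X$. Adding a constant to all prices does not change this set.

A UQ forecast consists of a box $\mathcal U=\prod_t[\ell_t,u_t]$ and a point $\hat p\in\mathcal U$. The *advice* is a schedule $\hat x\in\mathrm{OPT}(\hat p)$.

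**Definition 2.1 (Decision uncertainty score [9]).**
$$\mathrm{DUS}=\max\{\|x-\hat x\|_1:\ z\in\mathcal U,\ x\in\mathrm{OPT}(z)\}\in[0,2].$$

If $\lambda>0$, optimal schedules are unique. If $\lambda=0$, our definition takes the worst case over ties.

### 2.2 Performance Metrics

**Definition 2.2 (Certified estimate).** A certified estimate is a pair $(\hat D,z)$ with $z\in\mathcal U$ such that $\|x-\hat x\|_1\ge\hat D$ for some $x\in\mathrm{OPT}(z)$. In particular, $\hat D\le\mathrm{DUS}$.

A *fully polynomial-time approximation scheme* (FPTAS) returns a certified estimate with $\hat D\ge(1-\varepsilon)\mathrm{DUS}$, in time polynomial in $1/\varepsilon$ and the input length.

### 2.3 Assumptions

We assume $T\ge2$, $\beta,\lambda\ge0$, $d_t\in[0,1]$ and $d([T])\ge1$. All data, including $\hat x$, are rational and given in binary. If $\mathrm{OPT}(\hat p)$ has several points, $\hat x$ is an extreme one. This last convention is used only in Theorem 4.4(c).

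The model in [9] also requires prices in a positive range $[p_{\min},p_{\max}]$, with $2\beta$ and $\lambda$ smaller than $p_{\max}-p_{\min}$. Our hard instances meet these requirements. Our algorithms for the score do not need them.

## 3 Locating the Worst-Case Scenario

A natural first attempt is to evaluate the optimal schedule at the corners of $\mathcal U$. With switching costs, this can fail almost completely.

**Proposition 3.1.** *For each integer $m\ge3$ there is an instance with $T=m^2$, $\lambda=0$, $d\equiv1$ and only one uncertain price, such that $\mathrm{DUS}\ge2-2/m$, while every schedule that is optimal at a corner lies within $2/(m+1)$ of $\hat x$.*

The proof is in Appendix A.1. The uncertain step connects a short cheap period to a long, slightly dearer one. Spreading the work over both periods is optimal only when that step has an intermediate price.

**Theorem 3.2.** *Computing $\mathrm{DUS}$ is NP-hard in each of the following cases:*

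*(a) $\lambda=1/2$, $\beta=0$ and $d\equiv1$;*

*(b) $\lambda=0$, $\beta=1/5$ and arbitrary caps, even when $\mathrm{OPT}(\hat p)$ is a single point.*

The proof is in Appendix A.2. Both reductions are from partition problems, and neither depends on how ties are broken.

This hardness leaves room for approximation. Any approximation scheme, however, must use the shape of the uncertainty set.

**Proposition 3.3.** *If $\mathcal U$ may be an ellipsoid, it is NP-hard to approximate $\mathrm{DUS}$ within any constant factor greater than $\sqrt{16/17}$, even for $\lambda=1/2$, $\beta=0$ and $d\equiv1$.*

The proof, in Appendix A.3, uses the familiar link between matrix norms and Max-Cut (see, e.g., [13]).

## 4 Algorithm Design

We first recall the optimality conditions for (1). We then prove two structural results and build the algorithms from them.

### 4.1 Background

Call $y$ a *relaxed optimum at $(z,\mu)$* if it minimizes $\mathrm{Cost}_{z-\mu}$ over $[0,d]=\prod_t[0,d_t]$. Its coordinates need not sum to one. We use two standard facts of convex analysis [12, §§23, 28].

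First, $x\in\mathrm{OPT}(z)$ if and only if $x([T])=1$ and $x$ is a relaxed optimum at $(z,\mu)$ for some $\mu\in\mathbb R$.

Second, $y\in[0,d]$ is a relaxed optimum at $(z,\mu)$ if and only if there are $s_1,\dots,s_{T+1}\in[-\beta,\beta]$ with
$$s_t(y_t-y_{t-1})=\beta|y_t-y_{t-1}|\qquad(1\le t\le T+1), \tag{2}$$
$$s_{t+1}-s_t\in z_t+2\lambda y_t-\mu+\mathcal N_t(y_t)\qquad(1\le t\le T). \tag{3}$$
Here the normal cone $\mathcal N_t(v)$ consists of $0$, all negative numbers if $v=0$, and all positive numbers if $v=d_t$. These are a version of the taut-string conditions from total variation regression [3].

### 4.2 Possibly Optimal Schedules

The constraint $x([T])=1$ is an obstacle because rounding destroys it. Our first result removes it. Define
$$\mathrm{Up}(y)=\sum_t(y_t-\hat x_t)_+,\qquad \mathrm{Down}(y)=\sum_t(\hat x_t-y_t)_+ .$$

**Theorem 4.1.** *If $y$ is a relaxed optimum at $(z,\mu)$, then some $x\in\mathrm{OPT}(z)$ satisfies*
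$$\|x-\hat x\|_1\ge2\min\{\mathrm{Up}(y),\mathrm{Down}(y)\}.$$
*Consequently,*
$$\mathrm{DUS}=2\max_y\min\{\mathrm{Up}(y),\mathrm{Down}(y)\},$$
*where $y$ ranges over the relaxed optima at all $(z,\mu)\in\mathcal U\times\mathbb R$.*

The proof is in Appendix B.1. A lattice argument in the style of Topkis [15] shows that the total can be restored to one by moving all coordinates in the same direction. Such a move cannot decrease both $\mathrm{Up}$ and $\mathrm{Down}$.

Next we eliminate the prices. A *block* is a tuple $(i,j,v,\sigma,\sigma')$ with $1\le i\le j\le T$, $0\le v\le\min_{i\le t\le j}d_t$ and $\sigma,\sigma'\in\{\pm1\}$. It represents running at level $v$ during $[i,j]$, entering in direction $\sigma$ and leaving in direction $\sigma'$. Set
$$s_i^\pm=\sigma\beta,\qquad s_{j+1}^\pm=\sigma'\beta,\qquad s_t^\pm=\pm\beta\quad(i<t\le j).$$
The block's *window* is the set of $\mu$ such that, for every $I=[a,c]\subseteq[i,j]$,
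$$\mu\ \ge\ 2\lambda v+\frac{\ell(I)+s_a^--s_{c+1}^+}{|I|}\qquad\text{if }v>0, \tag{4}$$
$$\mu\ \le\ 2\lambda v+\frac{u(I)+s_a^+-s_{c+1}^-}{|I|}\qquad\text{if }v<d_t\text{ for all }t\in I. \tag{5}$$
A window is a closed interval, possibly empty or unbounded.

A *chain* is a sequence of blocks whose time intervals partition $[T]$ in order, subject to two rules:

- The first block enters with $+1$, and the last leaves with $-1$.
- If a block at level $v$ leaves with sign $\sigma$, the next enters with sign $\sigma$, and its level $v'$ satisfies $\sigma(v'-v)\ge0$.

A chain *spells* the vector that equals each block's level on that block's interval. The *canonical chain* of $y$ uses the maximal constant runs of $y$, with interior signs given by the directions of its jumps.

**Theorem 4.2.** *Fix any box $\mathcal U$ and any nonnegative caps.*

*(a) If $y$ is a relaxed optimum at $(z,\mu)$ with $z\in\mathcal U$, then every window of its canonical chain contains $\mu$.*

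*(b) If every window of a chain contains $\mu$, then the chain spells a relaxed optimum at $(z,\mu)$ for some $z\in\mathcal U$. Such a $z$ can be found in $O(T^2)$ operations.*

The proof is in Appendix B.2. Each jump fixes one variable $s_t$, so the optimality conditions separate across blocks.

### 4.3 The `Block-Path` Algorithm

Given a finite family $\mathcal B$ of blocks and a number $\mu$, define an acyclic graph $G_\mu(\mathcal B)$ as follows.

- The source is $(1,0,+1)$ and the sink is $(T+1,0,-1)$.
- Each block of $\mathcal B$ whose window contains $\mu$ gives an arc $(i,v,\sigma)\to(j+1,v,\sigma')$.
- For each pair $(t,\sigma)$, sort the nodes $(t,v,\sigma)$ by level. Join consecutive ones by arcs of weight zero, directed upward if $\sigma=+1$ and downward otherwise.

This graph has $O(|\mathcal B|)$ arcs. Its source–sink paths correspond to the chains from $\mathcal B$ whose windows all contain $\mu$.

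Let $M(\mathcal B)$ consist of $0$ and all finite window endpoints. If some windows have a common point, they have one in $M(\mathcal B)$.

The algorithm rounds levels to a grid and solves a two-objective path problem for each $\mu\in M(\mathcal B)$. The weight rounding is the standard one for such path problems [5, 16].

> **Algorithm 1: `Block-Path`**
>
> **Input:** an instance, an accuracy $\varepsilon\in(0,1]$, and a scale $\Delta>0$ with $\mathrm{DUS}\le2\Delta$.
>
> 1. Set $\rho=\varepsilon\Delta/(6T)$ and $K=\lceil\Delta/\rho\rceil$. Define caps $d'_t=\rho\lfloor d_t/\rho\rfloor$ and the box $\mathcal U'=\prod_t[\ell_t,u_t+2\lambda\rho]$.
> 2. Let $\mathcal B$ contain all blocks for the caps $d'$ whose interval $I$ and level $v\in\rho\mathbb Z$ satisfy $\big|v-\hat x(I)/|I|\big|\le\Delta/|I|+\rho$. Compute their windows using $\mathcal U'$ and $d'$.
> 3. Give each block the up-weight $\lfloor\rho^{-1}\sum_{t\in I}(v-\hat x_t)_+\rfloor$ and the down-weight $\lfloor\rho^{-1}\sum_{t\in I}(\hat x_t-v)_+\rfloor$.
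> 4. Over all $\mu\in M(\mathcal B)$ and all source–sink paths in $G_\mu(\mathcal B)$, maximize $q=\min\{\text{total up-weight},\ \text{total down-weight},\ K\}$.
> 5. Apply Theorem 4.2(b) to a best path to obtain $z'\in\mathcal U'$.
> 6. Return $\hat D=2\rho(q-T)_+$ and $z=z'\wedge u$.

**Theorem 4.3 (Main result).** *Let $\beta$, $\lambda$ and the caps be arbitrary.*

*(a) Algorithm 1 uses $O(T^5\varepsilon^{-3}\log^2T)$ arithmetic operations and returns a certified estimate with $\hat D\ge\mathrm{DUS}-\varepsilon\Delta$. In particular, $\Delta=1$ gives additive error $\varepsilon$.*

*(b) $\mathrm{DUS}$ has an FPTAS.*

The proof is in Appendix B.3. Rounding down preserves the order of neighboring levels, so it preserves the variables $s_t$ that certify optimality. In the other direction, every relaxed optimum of the rounded instance is close to one of the original instance. This holds even for $\lambda=0$, where the optimal schedule can jump as prices change.

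The score has polynomial bit length (Appendix B.3). By Theorem 3.2, the dependence on $1/\varepsilon$ therefore cannot be made polylogarithmic unless P = NP.

### 4.4 Exact Algorithms

**Theorem 4.4.** *Let $\lambda=0$. Then $\mathrm{DUS}$ can be computed exactly in*

*(a) $O(T^2)$ operations if $d\equiv1$;*

*(b) $T^{O(C)}$ operations if the caps take at most $C$ distinct values;*

*(c) $O(T^2)$ operations if $\beta=0$.*

The proof is in Appendix B.4. Together with Theorem 3.2, it gives the following classification.

| Restrictions | $\lambda=0$ | $\lambda$ unrestricted |
|---|---|---|
| $\beta=0$ and equal caps | polynomial | NP-hard, FPTAS |
| $\beta=0$ | polynomial | NP-hard, FPTAS |
| Equal caps | polynomial | NP-hard, FPTAS |
| None | NP-hard, FPTAS | NP-hard, FPTAS |

### 4.5 Consequences for `UQ-Advice`

Run the FPTAS with $\varepsilon<1$, and put $g=\min\{1,\hat D/(2-2\varepsilon)\}$. Then
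$$\mathrm{DUS}\le2g\le\mathrm{DUS}/(1-\varepsilon).$$

**Corollary 4.5.** *Let $\tilde x$ be the schedule of an $\alpha$-competitive online algorithm for prices in $[p_{\min},p_{\max}]$, and let $F=p_{\min}+\lambda/T$. At true prices $p$, the online schedule $(1-g)\hat x+g\tilde x$ costs at most $(1-g)R+g\alpha$ times the optimum, where one may take*
$$R=\begin{cases}1&\text{if }p=\hat p,\\ 1+g\,(p_{\max}-p_{\min}+4\beta+2\lambda)/F&\text{if }p\in\mathcal U,\\ (p_{\max}+2\beta+\lambda)/F&\text{always.}\end{cases}$$

These are the consistency, UQ-robustness and robustness bounds of [9], with the score overestimated by a factor of at most $1/(1-\varepsilon)$. The proof in Appendix B.5 follows their argument. What is new is that $g$ takes polynomial time to compute.

## 5 Conclusion

The decision uncertainty score is NP-hard to compute, but it can be approximated to any relative accuracy in fully polynomial time. The regularizer, introduced to make the score easier to analyze, turns an exactly solvable case into a hard one.

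Our results are theoretical, and we have not evaluated the algorithms on traces. The exponent in Theorem 4.3 is large, and reducing it would matter for long horizons. It also remains open whether an FPTAS exists when a bounded number of intervals may miss the true price, or when several workloads share capacity.

# Appendix

## A Deferred Proofs from Section 3

### A.1 Proof of Proposition 3.1

We use the usual level-set decomposition of total variation.

**Lemma A.1.** *If $\lambda=0$ and $d\equiv1$, then $\mathrm{OPT}(z)$ is the convex hull of the vectors $e_I$, over the intervals $I$ that minimize $\mathrm{Cost}_z(e_I)=(z(I)+2\beta)/|I|$.*

*Proof.* Let $x\in\mathcal X$. Split each level set $\{t:x_t>r\}$ into maximal intervals and integrate over $r>0$. This gives $x=\sum_I\omega_I\mathbf 1_I$ with $\omega_I\ge0$, $\sum_I\omega_I|I|=1$ and $\sum_t|x_t-x_{t-1}|=2\sum_I\omega_I$. Thus $x$ is a convex combination of the $e_I$, and its cost is the same combination of their costs. The claim follows, since $\mathrm{OPT}(z)$ is convex. ∎

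Take $\beta=1/2$, and let $a$ be the midpoint of $1/(m+1)$ and $1/m$. The price is $0$ on $[1,m]$, an uncertain $\zeta\in[0,1]$ at step $m+1$, and $a$ afterward. The forecast is $\zeta=1$. (Adding $1$ to all prices puts them in the range $[1,3]$.)

By Lemma A.1, $e_I$ is the unique optimum if there is a number $v$ such that $\sum_{t\in J}(v-z_t)\le1$ for all intervals $J$, with equality only for $J=I$. For $v\le1/m$, the steps after $m+1$ contribute less than $m^2/(2m(m+1))<1/2$ to any such sum.

- **$\zeta=0$.** Take $v=1/(m+1)<a$. The unique optimum is $e_{[1,m+1]}$.
- **$\zeta=1$.** Take $v=1/m$. Step $m+1$ contributes $1/m-1<-1/2$, so the unique optimum is $\hat x=e_{[1,m]}$.
- **$\zeta=1/m$.** Take $v=\mathrm{Cost}_z(e_{[T]})$. It is a weighted average of $1/m$ and $a$, so $a<v<1/m$. Every term except that of step $m+1$ is positive. A maximizing interval is therefore $[1,m]$, $[m+2,T]$ or $[T]$. Their sums are $mv<1$, less than $1/2$, and exactly $1$. The unique optimum is $e_{[T]}$.

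Finally, $\|e_{[1,m+1]}-\hat x\|_1=2/(m+1)$ and $\|e_{[T]}-\hat x\|_1=2-2/m$. ∎

### A.2 Proof of Theorem 3.2

The Partition problem gives positive integers with total $W$ and asks for a subset with sum $W/2$. It is NP-complete, and remains so if the subset must contain exactly half of the integers [4, SP12].

**Part (a).** Take an instance $w_1,\dots,w_T$ of the second version, with $T$ even. Define
$$c_t=\frac{w_t-W/T}{2TW},\qquad a_t=\frac{1+c_t}{T},\qquad f_t=\frac{1+2c_t}{T}.$$
Then $c([T])=0$ and $|c(S)|\le1/(2T)$ for every $S$. In particular, $a_t,f_t>0$ and $a([T])=1$. Set
$$u_t=3,\qquad\hat p_t=3-a_t,\qquad\ell_t=3-a_t-f_t>1.$$
With $\lambda=1/2$, $\beta=0$ and $d\equiv1$, the optimum at $z$ is $x_t=(\mu-z_t)_+$, where $\mu$ makes the sum one. Hence $\hat x=a$.

We claim that $\mathrm{DUS}\ge1$ if and only if the partition exists.

Suppose $|S|=T/2$ and $w(S)=W/2$, so that $c(S)=0$. Choose $z=\ell$ on $S$ and $z=u$ elsewhere. With $\mu=3$, the optimum equals $a+f$ on $S$ and zero elsewhere. Its distance from $a$ is $f(S)+a(S^c)=1$.

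Conversely, let $x$ be optimal at some $z\in\mathcal U$, with $\mu=3+m$. Put $S=\{t:x_t>a_t\}$, $k=|S|$ and $H=\|x-a\|_1/2$. On $S$ we have $x_t\le m+a_t+f_t$, and everywhere $x_t\ge\max\{0,m\}$. Since $H=(x-a)(S)=(a-x)(S^c)$,
$$H\le km+f(S),\qquad H\le a(S^c)-(T-k)m,\qquad H\le a(S^c).$$
Write $q=k/T$ and $b=c(S)/T$, so that $f(S)=q+2b$ and $a(S^c)=1-q-b$. Combining the first two inequalities with weights $1-q$ and $q$ eliminates $m$. Therefore
$$H\le\min\{\,2q(1-q)+(2-3q)b,\ \ 1-q-b\,\}.$$
If $q\ne1/2$, then $|q-1/2|\ge1/T$, and the first entry is at most $1/2-2/T^2+1/T^2<1/2$. If $q=1/2$, then $H\le1/2+\min\{b/2,-b\}$. So $H\ge1/2$ forces $q=1/2$ and $b=0$, which makes $S$ the required subset.

**Part (b).** Given a Partition instance $w_1,\dots,w_n$, put $a_i=w_i/W$. For each $i$, create three consecutive steps.

| Step | Cap | Price |
|---|---|---|
| anchor | $a_i/2$ | $1$ |
| item | $a_i$ | in $[2,3]$, with forecast $5/2$ |
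| spacer | $1$ | $4$ |

Moving mass $\eta$ between two steps raises the switching cost by at most $4\beta\eta<\eta$. So an optimum never uses a step while another step that is cheaper by at least $1$ is below its cap.

The anchors have total capacity $1/2$, and the anchors and items together have capacity $3/2$. Thus every optimum, for every $z\in\mathcal U$, fills the anchors and leaves the spacers empty. Its item levels $v_i\in[0,a_i]$ sum to $1/2$, and its switching cost is $2\beta\sum_i\max\{a_i/2,v_i\}$.

At $\hat p$, all such schedules have the same purchase cost. The switching cost is minimized only when every $v_i\le a_i/2$, which forces $v_i=a_i/2$. This determines $\hat x$ uniquely.

Any optimum therefore has distance $\sum_i|v_i-a_i/2|\le1/2$ from $\hat x$. Equality requires $v_i\in\{0,a_i\}$ for all $i$, which yields a partition.

Conversely, suppose $a(S)=1/2$. Price the items of $S$ at $2$ and the others at $3$. The unique optimum then fills exactly the items of $S$, and its distance is $1/2$. ∎

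### A.3 Proof of Proposition 3.3

Let $B$ be the oriented vertex–edge incidence matrix of a connected simple graph on $T$ vertices. Put $r=T^{-2}$, $\hat p\equiv2$ and
$$\mathcal U=\{\hat p+r(Bw+w_0\mathbf 1):\ \|(w,w_0)\|_2\le1\}\subset[1,3]^T.$$
The vector $x=e_{[T]}-rBw$ is nonnegative and sums to one. At the corresponding prices, $z_t+x_t$ does not depend on $t$, so $x$ is optimal. Hence
$$\mathrm{DUS}=r\max_{\|w\|_2\le1}\|Bw\|_1=r\max_{\sigma\in\{\pm1\}^T}\|B^\top\sigma\|_2=2r\sqrt{\mathrm{MaxCut}}.$$
It is NP-hard to approximate the Max-Cut value within any constant factor greater than $16/17$ [6]. Restricting to connected graphs loses nothing, since components can be treated separately. ∎

## B Deferred Proofs from Section 4

### B.1 Proof of Theorem 4.1

**Lemma B.1 (Exchange).** *Let $a,a',y,y'\in\mathbb R^T$, let $\rho\ge0$, and put $h=(y'-y-\rho)_+$. Then*
$$\mathrm{Cost}_a(y+h)+\mathrm{Cost}_{a'}(y'-h)\le\mathrm{Cost}_a(y)+\mathrm{Cost}_{a'}(y')+\sum_t(a_t-a'_t-2\lambda\rho)h_t.$$

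*Proof.* The linear terms change by $\sum_t(a_t-a'_t)h_t$. The quadratic terms change by
$$2\lambda\sum_th_t(y_t-y'_t+h_t)=-2\lambda\rho\sum_th_t.$$
For the switching terms, fix $1\le t\le T+1$ and put $b=y_t-y_{t-1}$ and $b'=y'_t-y'_{t-1}$. The map $\xi\mapsto(\xi-\rho)_+$ is nondecreasing, $1$-Lipschitz and zero at zero. Hence $h_t-h_{t-1}=\theta(b'-b)$ for some $\theta\in[0,1]$, including at the two boundaries. The new differences are $(1-\theta)b+\theta b'$ and $\theta b+(1-\theta)b'$. Their absolute values sum to at most $|b|+|b'|$. ∎

Let $y$ be a relaxed optimum at $(z,\mu)$. We first find $x\in\mathrm{OPT}(z)$ with $x\ge y$ or $x\le y$.

Choose $x^\circ\in\mathrm{OPT}(z)$, a relaxed optimum at some $(z,\mu^\circ)$. Apply Lemma B.1 with $\rho=0$, $y'=x^\circ$, $a=z-\mu$ and $a'=z-\mu^\circ$. The exchanged vectors $y\vee x^\circ$ and $y\wedge x^\circ$ lie in $[0,d]$, so minimality gives
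$$0\le(\mu^\circ-\mu)\sum_t(x^\circ_t-y_t)_+.$$
If $\mu>\mu^\circ$, this shows $x^\circ\le y$. By symmetry, $\mu<\mu^\circ$ gives $x^\circ\ge y$. In both cases take $x=x^\circ$.

If $\mu=\mu^\circ$, the lemma shows that $y\vee x^\circ$ and $y\wedge x^\circ$ are both relaxed optima at $(z,\mu)$. The first has total at least one, and the second has total at most one. So the segment from $y$ to one of them contains a point $x$ of total one. By convexity $x$ is a relaxed optimum. Thus $x\in\mathrm{OPT}(z)$, and $x$ is comparable to $y$.

Every $x\in\mathcal X$ satisfies
$$\mathrm{Up}(x)=\mathrm{Down}(x)=\|x-\hat x\|_1/2. \tag{6}$$
If $x\ge y$, then $\mathrm{Up}(x)\ge\mathrm{Up}(y)$. If $x\le y$, then $\mathrm{Down}(x)\ge\mathrm{Down}(y)$. This proves the first claim and the inequality "$\ge$" in the formula. For "$\le$", take $y$ to be a schedule attaining $\mathrm{DUS}$ and use (6). ∎

### B.2 Proof of Theorem 4.2

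**Lemma B.2.** *A number $\mu$ lies in the window of $(i,j,v,\sigma,\sigma')$ if and only if there are $s_t\in[s_t^-,s_t^+]$, for $i\le t\le j+1$, such that*
$$s_{t+1}-s_t\in[\ell_t,u_t]+2\lambda v-\mu+\mathcal N_t(v)\qquad(i\le t\le j).$$

*Proof.* The right side is an interval $[A_t,B_t]$. Here $A_t=\ell_t+2\lambda v-\mu$, or $-\infty$ if $v=0$. Likewise $B_t=u_t+2\lambda v-\mu$, or $+\infty$ if $v=d_t$.

These are difference constraints, with the bounds on each $s_t$ measured against a root variable fixed at zero. Such a system is feasible exactly when its constraint graph has no negative cycle [2, §24.4].

The graph is a path together with a root adjacent to every vertex. Cycles of length two are nonnegative, because $A_t\le B_t$ and $s_t^-\le s_t^+$. Every other simple cycle consists of the root and a subpath $a,\dots,c+1$, traversed in one of two directions. These cycles are nonnegative exactly when
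$$\sum_{t=a}^cA_t\le s_{c+1}^+-s_a^-\qquad\text{and}\qquad\sum_{t=a}^cB_t\ge s_{c+1}^--s_a^+.$$
Rearranging gives (4) and (5). ∎

**Part (a).** Take $s$ satisfying (2) and (3). If $y_1>0$, then $s_1=\beta$. If $y_1=0$, we may raise $s_1$ to $\beta$, because $\mathcal N_1(0)$ contains all negative numbers. Similarly, we may assume $s_{T+1}=-\beta$. At each interior jump, (2) forces $s_t$ to equal $\beta$ times the sign of the jump. Lemma B.2 now applies to each block of the canonical chain.

**Part (b).** Take the numbers from Lemma B.2 for each block. They agree at the junctions, so together they define $s_1,\dots,s_{T+1}$. The chain rules give (2).

Let $z_t$ be the point of $[\ell_t,u_t]$ nearest to $s_{t+1}-s_t-2\lambda y_t+\mu$. Then (3) holds. The Bellman–Ford algorithm finds $s$ in $O(T^2)$ operations in total. ∎

### B.3 Proof of Theorem 4.3

**Lemma B.3 (Perturbation).** *Suppose $\|z-z'\|_\infty\le2\lambda\rho$ and $\|d-d'\|_\infty\le\rho$. If $y'$ is a relaxed optimum at $(z',\mu)$ for caps $d'$, then some relaxed optimum $y$ at $(z,\mu)$ for caps $d$ satisfies $\|y-y'\|_\infty\le\rho$.*

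*Proof.* Start with any relaxed optimum $y^0$ at $(z,\mu)$ for caps $d$. Apply Lemma B.1 to $y^0$ and $y'$, with $a=z-\mu$ and $a'=z'-\mu$. The exchanged vectors are
$$y^1=y^0\vee(y'-\rho)\in[0,d]\qquad\text{and}\qquad y'\wedge(y^0+\rho)\in[0,d'].$$
The last sum in the lemma is nonpositive, and neither exchanged vector can beat its optimum. Hence $y^1$ is a relaxed optimum.

Now apply the lemma to $y'$ and $y^1$, with the roles of the two problems reversed. The same reasoning shows that $y=y^1\wedge(y'+\rho)$ is a relaxed optimum at $(z,\mu)$ for caps $d$. It lies between $y'-\rho$ and $y'+\rho$. ∎

**Accuracy.** Let $x^*$ attain $\mathrm{DUS}$. It is a relaxed optimum at some $(z^*,\mu)$ with $z^*\in\mathcal U$, certified by some $s$. Define
$$\bar y_t=\rho\lfloor x_t^*/\rho\rfloor,\qquad\bar z=z^*+2\lambda(x^*-\bar y)\in\mathcal U'.$$
The same $s$ certifies that $\bar y$ is a relaxed optimum at $(\bar z,\mu)$ for caps $d'$, for three reasons:

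- Every jump of $\bar y$ is a jump of $x^*$ in the same direction, which gives (2).
- We have $\bar z_t+2\lambda\bar y_t=z_t^*+2\lambda x_t^*$.
- If $x_t^*=0$ then $\bar y_t=0$, and if $x_t^*=d_t$ then $\bar y_t=d'_t$. So the normal cones in (3) can only grow.

By (6), $|x^*(I)-\hat x(I)|\le\mathrm{DUS}/2\le\Delta$ for every $I$. Also $|\bar y(I)-x^*(I)|\le\rho|I|$. Hence all blocks of the canonical chain of $\bar y$ belong to $\mathcal B$. Their windows intersect by Theorem 4.2(a), so Step 4 considers this chain.

Rounding the levels loses at most $T\rho$ from each of $\mathrm{Up}$ and $\mathrm{Down}$. Rounding the weights loses at most another $T\rho$. Since $\rho K\ge\mathrm{DUS}/2$, we obtain $\rho q\ge\mathrm{DUS}/2-2T\rho$. Therefore
$$\hat D\ge\mathrm{DUS}-6T\rho=\mathrm{DUS}-\varepsilon\Delta.$$

**Certification.** By Theorem 4.2(b), the chosen chain spells a relaxed optimum $y'$ at $(z',\mu)$ for caps $d'$. Both $\mathrm{Up}(y')$ and $\mathrm{Down}(y')$ are at least $\rho q$.

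The returned $z$ lies in $\mathcal U$ and satisfies $\|z-z'\|_\infty\le2\lambda\rho$. Lemma B.3 gives a relaxed optimum $y$ at $(z,\mu)$ for the original caps, with both quantities at least $\rho(q-T)$. By Theorem 4.1, $(\hat D,z)$ is a certified estimate.

**Running time.** An interval of length $n$ has at most $2\Delta/(n\rho)+3$ admissible levels. Hence
$$|\mathcal B|\le4T\sum_{n=1}^T\Big(\frac{12T}{\varepsilon n}+3\Big)=O(T^2\varepsilon^{-1}\log T).$$
Each block's window and weights take $O(T^2)$ operations.

For a fixed $\mu$, process $G_\mu(\mathcal B)$ in topological order. For each node and each $k\in\{0,\dots,K\}$, store the largest down-weight of a path from the source whose up-weight, truncated at $K$, equals $k$. This takes $O(|\mathcal B|K)$ operations and determines the best $q$ for this $\mu$.

There are $O(|\mathcal B|)$ values of $\mu$, and $K=O(T/\varepsilon)$. The total is $O(T^5\varepsilon^{-3}\log^2T)$, counting comparisons and floors as operations. All numbers have bit length polynomial in that of the input, $\varepsilon$ and $\Delta$. This proves (a).

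**Relative error.** We first bound the bit length of the score. Write $\nu_t$ for the normal-cone term in (3). For each applicable $t$, choose one alternative from each line:

- $x_t=x_{t-1}$; or $x_t\ge x_{t-1}$ and $s_t=\beta$; or $x_t\le x_{t-1}$ and $s_t=-\beta$.
- $\nu_t=0$; or $x_t=0$ and $\nu_t\le0$; or $x_t=d_t$ and $\nu_t\ge0$.
- A sign $\tau_t\in\{\pm1\}$.

For each choice, maximize $\sum_t\tau_t(x_t-\hat x_t)$ over $x\in\mathcal X$ and $z\in\mathcal U$, subject to the optimality conditions. This is a linear program of polynomial size in $(x,z,\mu,s,\nu)$, and $\mathrm{DUS}$ is the largest of these values. So $\mathrm{DUS}$ has polynomial bit length. In particular, it is either zero or at least $2^{-L}$, for a computable $L$ polynomial in the input length.

Start with $\Delta=1$, and maintain $\mathrm{DUS}\le2\Delta$. Run Algorithm 1 with accuracy $1/2$.

- If $\hat D<\Delta/2$, then $\mathrm{DUS}<\Delta$. Halve $\Delta$ and repeat. Once $2\Delta<2^{-L}$, the score is zero, and we return $(0,\hat p)$.
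- If $\hat D\ge\Delta/2$, then $\Delta\le2\,\mathrm{DUS}$. Run Algorithm 1 once more with accuracy $\varepsilon/2$. Its error is at most $\varepsilon\Delta/2\le\varepsilon\,\mathrm{DUS}$.

There are $O(L)$ runs, which proves (b). ∎

### B.4 Proof of Theorem 4.4

**Part (a).** By Lemma A.1 and convexity of the norm, the score is attained at some $e_I$ with $I$ an interval. By Theorem 4.2, $e_I$ is optimal for some $z\in\mathcal U$ exactly when the windows of its canonical chain intersect. This chain has at most three blocks.

Since $\lambda=0$, a window depends on its level only through whether the level is $0$, $1$ or neither. For fixed signs, each bound in (4) and (5) depends only on $[a,c]$ and on whether $a=i$ and $c=j$. Each window endpoint is thus an extremum over four families: the whole interval, its proper prefixes, its proper suffixes, and its interior subintervals. Running maxima and minima give these extrema for all $[i,j]$ in $O(T^2)$ operations.

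Finally,
$$\|e_I-\hat x\|_1=2-2\sum_{t\in I}\min\{1/|I|,\hat x_t\}.$$
One prefix-sum array for each length gives all these distances in $O(T^2)$ operations.

**Part (b).** By convexity, the score is attained at an extreme point $x$ of some $\mathrm{OPT}(z)$. Let $V=\{0,d_1,\dots,d_T\}$. We claim that $x$ takes at most one value outside $V$.

Suppose it takes two such values, with level sets $A$ and $A'$. For small $|\eta|$, the vector $x+\eta(e_A-e_{A'})$ is feasible and preserves all equalities and strict inequalities among $x_0,\dots,x_{T+1}$. Its cost is affine in $\eta$ and minimized at $0$, so it is constant. This contradicts extremality.

Enumerate how many coordinates take each value of $V$. There are $T^{O(C)}$ choices. The condition $x([T])=1$ determines the remaining value, if there is one, and we discard inconsistent choices.

For each choice, let $\mathcal B$ contain all blocks at these levels. For each $\mu\in M(\mathcal B)$, find a longest path in $G_\mu(\mathcal B)$ with the prescribed multiplicities, where a block has length $\sum_{t=i}^j|v-\hat x_t|$. A dynamic program that records the multiplicities does this in $T^{O(C)}$ operations.

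By Theorem 4.2, every such path spells a schedule that is optimal for some $z\in\mathcal U$, and one of them spells $x$. The greatest length found is $\mathrm{DUS}$.

**Part (c).** With $\beta=\lambda=0$ and $\mu$ fixed, the coordinates of a relaxed optimum can be chosen independently. Ignore steps with $d_t=0$. The value $0$ is available exactly when $u_t\ge\mu$, and $d_t$ is available exactly when $\ell_t\le\mu$. Intermediate values are available only when both endpoints are.

It suffices to try $\mu\in\{\ell_t,u_t:t\in[T]\}$, because moving $\mu$ to a nearest such number removes no option. It also suffices to use endpoint values, because moving $y_t$ away from $\hat x_t$ decreases neither $\mathrm{Up}$ nor $\mathrm{Down}$.

The advice is a vertex of $\mathcal X$, so all but at most one of its coordinates lie in $\{0,d_t\}$. Each such coordinate can contribute to only one of $\mathrm{Up}$ and $\mathrm{Down}$, so we choose the opposite endpoint whenever it is available. For the remaining coordinate, we try each available endpoint. This evaluates the formula of Theorem 4.1 in $O(T)$ operations for each of $O(T)$ values of $\mu$. ∎

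### B.5 Proof of Corollary 4.5

Let $x^*\in\mathrm{OPT}(p)$. Its cost is at least $F$. By convexity of (1), it suffices to show $\mathrm{Cost}_p(\hat x)\le R\,\mathrm{Cost}_p(x^*)$.

If $p=\hat p$, then $\hat x$ is optimal. For arbitrary $p$, we have $\mathrm{Cost}_p(\hat x)\le p_{\max}+2\beta+\lambda$. These give the first and third values of $R$.

If $p\in\mathcal U$, then $\|\hat x-x^*\|_1\le2g$. The positive and negative parts of $\hat x-x^*$ have equal mass, which is at most $g$. The three terms of (1) therefore exceed their values at $x^*$ by at most $g(p_{\max}-p_{\min})$, $4\beta g$ and $2\lambda g$, respectively. Dividing by $\mathrm{Cost}_p(x^*)\ge F$ gives the second value of $R$. ∎
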